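# Minimax Layers Have the Best Worst-Case Reliability for Their Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimax layer is the band obtained by fitting $q$ regressors to $N$ observations with the $L_\infty$ criterion. Suppose that the data are i.i.d. with a density and that the regressors are linearly independent on every set of positive measure. Garatti, Campi and Carè proved that the reliability of the layer then has a Beta distribution, with mean misprediction $(q+1)/(N+1)$. Under the same assumptions, we prove that no predictor of at most the same width, even a randomized one of arbitrary shape, improves on this distribution in the worst case. The bound is exact for every $N>q$ and every reliability level. Enlarging the width by any fixed factor saves at most one parameter. If the model has a constant term, a factor two achieves this saving up to one observation, and for large $N$ no smaller factor does.

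For bounded regressors and a fixed input density, the best worst-case mean misprediction of an interval predictor is asymptotically $(q+1)/N$ at the minimax width, and $1/N$ at any factor above two. For univariate polynomial and trigonometric regressors with inputs of full support, it remains of order $q/N$ at every factor between one and two.

*Key words:* Interval prediction, Minimax regression, Scenario approach, Lower bounds, Sample complexity

## 1 Introduction

An Interval Predictor Model (IPM) associates with an input $x$ an interval $J(x)$ meant to contain the output $y$. As in [1,2], we consider IPMs built from observations $(x_t,y_t)$, $t=1,\dots,N$, in the following setting.

**Assumption 1** *The observations are independent and have a common unknown distribution $\mathbb P$.*

The reliability of $J$ is $\eta(J)=\mathbb P\{y\in J(x)\}$. It is random because $J$ depends on the observations. Garatti, Campi and Carè [1] studied the thinnest band of constant width that contains the data and is centered on a combination of $q$ given regressors. They showed that, under mild conditions, the reliability of this *minimax layer* has distribution function $F_{N,q+1}$, where

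$$F_{N,r}(z)=\sum_{i=0}^{r-1}\binom Ni(1-z)^iz^{N-i}. \tag{1}$$

This is the Beta distribution with parameters $(N-r+1,r)$ and mean $1-r/(N+1)$.

Since the formula is exact, a better guarantee can only come from a different predictor. There are many candidates. One could move the center of the band, average several fits, leave the model class, or add a safety margin. We ask how much any such change can achieve.

### 1.1 The results of this paper

We compare the minimax layer with all predictors that are at most $C$ times as wide. The conditions of [1], recalled in Section 2, are in force throughout.

For $C=1$ nothing can be gained in the worst case. For every $N>q$ and $z\in(0,1)$, the smallest worst-case probability that the reliability is at most $z$ equals $F_{N,q+1}(z)$. The thinner $\ell$-th layers of [1] are also exactly optimal for their own widths (Theorem 1).

For $C>1$ the worst-case probability is still at least $F_{N,q}(z)$. If the regressor vector is arbitrarily small on sets of positive measure, widening gains nothing. If the model has a constant term, forcing the fit through one observation at most doubles the width and gives the universal distribution $F_{N-1,q}$ (Theorem 2).

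These lower bounds let the input distribution depend on $N$. Theorem 3 concerns bounded regressors, interval-valued predictors and a fixed input density. The minimax layer remains asymptotically optimal in mean at $C=1$, but the dependence on $q$ disappears for $C>2$.

The table summarizes the limit, or a bound on the lower limit, of $N$ times the best worst-case mean misprediction. It refers to polynomial and trigonometric regressors on $[-1,1]$.

| Input density | $C=1$ | $1<C<2$ | $C>2$ |
|---|---|---|---|
| worst case for each $N$ | $q+1$ | $\ge q+\frac12\ln^2(2/C)$ | $q$ (also at $C=2$) |
| fixed, with full support | $q+1$ | $\ge\lfloor q/2\rfloor/6$ | $1$ |

### 1.2 Discussion on related literature

The Beta law of [1] builds on the theory of fully supported scenario programs [3] and of their empirical costs [4]. Calafiore has recently identified a general mechanism behind such laws [5] and has obtained sharp risk bounds for rules of LP type [6]. Sharpness in these works means that a bound is attained, or approached, by the rules under study. Here we prove that every rule satisfying a width constraint is subject to the bound.

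Lower bounds over all algorithms are classical in learning theory. The bound of [7] is matched up to constant factors in [8]. For the mean error, [9] constructs classes on which the one-inclusion algorithm has the asymptotically optimal constant. Theorem 1 determines an entire distribution function, at each finite sample size and for each admissible regressor family. To our knowledge, no such result was available for interval prediction. Two other related lines of work are the estimation error of the $L_\infty$ fit under uniform noise [10] and scenario bounds that exploit a margin [11].

Several tools are borrowed. Diffuse Gaussian priors are standard in minimax analysis; see [12] for least squares. The use of Ramsey's theorem to make a threshold learner depend only on order follows [13]. The predictor in Theorem 3(b) combines split conformal calibration [14] with the reproduction formulas of scattered data approximation [15]. Theorem 3(c) is a shattering argument in the manner of [7], applied to Fejér's interpolation kernels [16,17].

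### 1.3 Structure of the paper

Section 2 defines the layers and their competitors. Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Minimax layers and competing predictors

### 2.1 Minimax layers

Let $X\subseteq\mathbb R^p$ be a Borel set of positive Lebesgue measure and let $f:X\to\mathbb R^q$, $q\ge1$, be a Borel vector of regressors. We always assume $N\ge q+1$ and the two conditions of [1].

**Condition 1** *$\mathbb P$ has a density on $X\times\mathbb R$.*

**Condition 2** *For every $\theta\ne0$, the set $\{x\in X:f(x)^T\theta=0\}$ has Lebesgue measure zero.*

Let $\theta^*$ and $h^*$ be the solution and the value of

$$\min_{\theta\in\mathbb R^q}\ \max_{t=1,\dots,N}|y_t-f(x_t)^T\theta|. \tag{2}$$

Let $h^*_\ell$ be the $\ell$-th largest distinct value among the absolute residuals $|y_t-f(x_t)^T\theta^*|$, so that $h_1^*=h^*$. The *$\ell$-th layer* is

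$$\hat I_\ell(x)=[f(x)^T\theta^*-h_\ell^*,\ f(x)^T\theta^*+h_\ell^*],$$

and its reliability is denoted by $\eta_\ell$. We use the following known result.

**Proposition 1 ([1], Theorem 1 and Appendix A)** *With probability one, $\theta^*$ is unique, exactly $q+1$ absolute residuals equal $h^*$, and the others are distinct. Thus, for $\ell=1,\dots,N-q$, $h_\ell^*$ is the $(q+\ell)$-th largest absolute residual counted with multiplicity. The distribution function of $\eta_\ell$ is $F_{N,q+\ell}$.*

In [1], $X=\mathbb R^p$. The present form follows by extending $f$ outside $X$ with distinct monomials.

### 2.2 Competing predictors

A *predictor* uses the data and an independent random seed to assign a set $J(x)\subseteq\mathbb R$ to each $x$. We only require the event $y\in J(x)$ to be jointly measurable in the data, the seed, $x$ and $y$. An *interval predictor* is one whose sets are intervals.

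Write $|J(x)|$ for Lebesgue measure. For $C\ge1$, let $\mathcal J_\ell(C)$ be the class of predictors such that

$$|J(x)|\le2Ch^*_\ell \tag{3}$$

for almost every data-set, seed and $x$. These predictors need not contain the data or be centered on a function in the model class.

For $\ell=1$, constraint (3) has an intrinsic meaning. Let $h(\mathbb P)$ be the infimum of the $h$ for which some band $\{|y-f(x)^T\theta|\le h\}$ has probability one. Then (3) holds if and only if $|J(x)|\le2Ch(\mathbb P)$ almost surely under every $\mathbb P$. One direction follows from $h^*\le h(\mathbb P)$. For the other, take for each band with rational parameters a density that is positive exactly on that band, and note that $h^*$ is the infimum of the half-widths of the rational bands containing the data.

### 2.3 Notation

The symbols $\Pr$ and $\mathbf E$ refer to all random quantities involved, and $u_+=\max\{u,0\}$. The best worst-case guarantees are

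$$\Phi_{N,\ell}(C,z)=\inf_{J\in\mathcal J_\ell(C)}\sup_{\mathbb P}\Pr\{\eta(J)\le z\},\qquad R_{N,\ell}(C)=\inf_{J\in\mathcal J_\ell(C)}\sup_{\mathbb P}\mathbf E[1-\eta(J)],$$

where $z\in(0,1)$ and $\mathbb P$ ranges over the distributions satisfying Condition 1.

The essential range $\mathcal F$ of $f$ is the set of $v$ such that $\{x\in X:\|f(x)-v\|<\rho\}$ has positive Lebesgue measure for every $\rho>0$. It contains $f(x)$ for almost every $x$. By Condition 2, it therefore contains a nonzero vector.

## 3 The best reliability achievable at a given width

### 3.1 Exact optimality of minimax layers

**Theorem 1** *Under Conditions 1 and 2, for every $N\ge q+1$, $\ell\in\{1,\dots,N-q\}$ and $z\in(0,1)$,*

$$\Phi_{N,\ell}(1,z)=F_{N,q+\ell}(z),\qquad R_{N,\ell}(1)=\frac{q+\ell}{N+1}.$$

*Moreover, for every $\delta>0$ there is an input density with the following property. For each $J\in\mathcal J_\ell(1)$ there is a $\theta$ such that, when $y=f(x)^T\theta+e$ with $e$ uniform on $[-1,1]$ and independent of $x$,*

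$$\mathbf E\big[(\eta(J)-\eta_\ell)_+\big]\le\delta. \tag{4}$$

The proof is in Appendices A.1 and A.2. In (4) the model is correctly specified, and the competitor may know both the input density and the noise density. Even so, the samples on which it noticeably outperforms the layer have negligible probability.

The mechanism is as follows. The regressor vectors are placed along a sequence that converges very rapidly. The $q-1$ observations that come first in the sequence use up $q-1$ parameters. At a new input that precedes the last of them, the data are compatible with a huge range of outputs, so every narrow predictor fails. At later inputs the regressors are almost constant, and only a location problem with $N-q+1$ observations remains. There the noise is uniform, so width alone limits reliability. These two losses multiply to give exactly the Beta law.

### 3.2 The effect of widening

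The next condition identifies models in which extra width helps.

**Condition 3** *There is a $\kappa<\infty$ such that, for every $x_0\in X$, some $\vartheta$ satisfies $f(x_0)^T\vartheta=1$ and $\sup_{x\in X}|f(x)^T\vartheta|\le\kappa$.*

It holds with $\kappa=1$ if the span of the regressors contains the constants. It also holds if $\|f\|$ is bounded above and away from zero, as one sees by taking $\vartheta=f(x_0)/\|f(x_0)\|^2$.

Define the *anchored layer* as the band obtained by solving (2) under the additional constraint $f(x_1)^T\theta=y_1$.

**Theorem 2** *Assume Conditions 1 and 2, and let $N\ge q+1$ and $z\in(0,1)$.*

*(a) For every $C\ge1$, $\Phi_{N,1}(C,z)\ge F_{N,q}(z)$ and $R_{N,1}(C)\ge q/(N+1)$.*

*(b) If $0\in\mathcal F$, then $\Phi_{N,\ell}(C,z)=F_{N,q+\ell}(z)$ for every $C\ge1$ and $\ell\le N-q$.*

*(c) Under Condition 3, the anchored layer has half-width at most $(1+\kappa)h^*$, and its reliability has distribution function $F_{N-1,q}$ for every $\mathbb P$. Hence, for $C\ge1+\kappa$,*

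$$F_{N,q}(z)\le\Phi_{N,1}(C,z)\le F_{N-1,q}(z),\qquad \frac q{N+1}\le R_{N,1}(C)\le\frac qN. \tag{5}$$

*(d) For $1\le C<2$, $\ \liminf_{N\to\infty}NR_{N,1}(C)\ge q+\frac12\ln^2(2/C)$.*

The proof is in Appendix A.3. The bounds (5) determine, to within one observation, the sample size needed for a prescribed reliability and confidence. For models with a constant term, (c) and (d) show that two is the smallest factor giving mean misprediction asymptotic to $q/N$.

For continuous regressors on a compact box, (b) applies if they have a common zero and (c) applies otherwise. Thus the regressors, which have no influence on the distribution of $\eta_\ell$, decide whether extra width can improve the guarantee.

### 3.3 A fixed input distribution

Let $\mu$ be a distribution on $X$ with a density. Define

$$R_N^\mu(C)=\inf_J\sup_{\mathbb P}\mathbf E[1-\eta(J)],$$

where $J$ ranges over the *interval* predictors in $\mathcal J_1(C)$, and $\mathbb P$ over the distributions that satisfy Condition 1 and have input marginal $\mu$.

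**Theorem 3** *Let $f$ be bounded and satisfy Condition 2. Keep $f$ and $\mu$ fixed as $N\to\infty$.*

*(a) $NR_N^\mu(1)\to q+1$.*

*(b) $NR_N^\mu(C)\to1$ for every $C>2$. This limit is attained by predictors that do not use knowledge of $\mu$.*

*(c) Let $X=[-1,1]$ and let $\mu$ have full support. Suppose that the regressors are $1,x,\dots,x^{q-1}$, or that $q$ is odd and they are $1,\sin(j\pi x),\cos(j\pi x)$, $1\le j\le(q-1)/2$. Then, for $1\le C<2$,*

$$\liminf_{N\to\infty}NR_N^\mu(C)\ge\lfloor q/2\rfloor/6.$$

The proof is in Appendix A.4. Part (a) shows that the optimality of the constant $q+1$ does not rely on clustered inputs. The bound in (c) does not deteriorate as $C$ approaches two. For large $q$, the best mean misprediction therefore drops abruptly at $C=2$, from order $q/N$ to $1/N$.

### 3.4 An example

The example in [1] has $N=250$, $q=7$ and $z=0.9$, with a constant among the regressors. The minimax layer has reliability at most $90\%$ with probability $F_{250,8}(0.9)\approx1.1\cdot10^{-5}$. By Theorem 1, no predictor of that width can guarantee a smaller probability.

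The anchored layer is at most twice as wide and lowers the probability to $F_{249,7}(0.9)\approx3.0\cdot10^{-6}$. Even a predictor a million times as wide cannot guarantee less than $F_{250,7}(0.9)\approx2.8\cdot10^{-6}$.

## 4 Conclusions

Under the conditions of [1], the Beta law of a minimax layer is the best distribution-free guarantee available at its width. Widening the data-consistent layer by a fixed factor saves at most one parameter in the worst case. For bounded regressors and a fixed input density, any factor above two asymptotically removes the dependence on $q$.

We have not determined the exact optimal guarantee for $1<C<2$ in models with a constant term. For fixed inputs, the case $C=2$ and the optimal tail probabilities also remain open.

## A Proofs

### A.1 Reduction to a location problem

**Preliminary results.** The function $F_{N,r}$ is the distribution function of the $r$-th largest of $N$ independent uniform variables on $[0,1]$. Conditioning on the $k$-th largest gives the product rule

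$$B\sim F_{N,k},\quad B'\sim F_{N-k,r}\ \text{ independent}\quad\Longrightarrow\quad BB'\sim F_{N,k+r}. \tag{A.1}$$

For $k=0$, we interpret $B$ as the constant $1$.

For $0<\alpha\le1$, let $\varphi_\alpha(e)=\frac\alpha2|e|^{\alpha-1}$ on $[-1,1]$. If $e$ has this density, then $|e|^\alpha$ is uniform on $[0,1]$. Since $\varphi_\alpha$ is symmetric and nonincreasing in $|e|$, we have:

* **(N1)** A set of Lebesgue measure at most $2h$ has probability at most $\min\{1,h\}^\alpha$.
* **(N2)** The total variation distance between the laws of $e$ and $e+u$ is $\Pr\{|e|\le|u|/2\}\le|u|^\alpha$.

Fix $v\in\mathcal F$, $\alpha$, $C$ and $\ell\le N-q$. Put $k=q-1$ if $v\ne0$ and $k=q$ if $v=0$, and let $n=N-k$.

Consider $n$ independent variables $e_t$ with density $\varphi_\alpha$. Let $c$ be their midrange if $v\neq0$, and let $c=0$ if $v=0$. Let $H$ be the $(q+\ell-k)$-th largest of the values $|e_t-c|$, counted with multiplicity. With $B\sim F_{N,k}$ independent of $H$, define

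$$Z=B\min\{1,CH\}^\alpha. \tag{A.2}$$

**Lemma 1** *For every $\delta>0$ there are an input density and a $\sigma>0$ with the following property. Draw $\theta\sim\mathcal N(0,\sigma^2I)$ and, given $\theta$, generate observations from $y=f(x)^T\theta+e$, with $e\sim\varphi_\alpha$ independent of $x$. Then $Z$ can be realized on the same probability space so that*

$$\mathbf E[(\eta(J)-Z)_+]\le\delta\qquad\text{for all }J\in\mathcal J_\ell(C).$$

**Proof.** We use an integer $M>N$ and parameters $L>0$, $\gamma\in(0,1/3)$ and $\sigma>0$, all chosen at the end.

*Step 1: the inputs.* Call *frame* a basis of $\mathbb R^q$ made of $k$ vectors, together with $v$ when $v\ne0$. Choose $u_1,\dots,u_M\in\mathcal F$ successively so that:

* any $k$ or fewer of them, together with $v$ when $v\ne0$, are linearly independent;
* in every frame formed from $u_1,\dots,u_{i-1}$, the coordinates of $u_i-v$ have $\ell_1$ norm at most $\gamma/2$.

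At each stage, the first requirement excludes finitely many proper subspaces, and the second holds on a ball around $v$. The choice is possible because $v\in\mathcal F$ and Condition 2 holds.

Let $A_i$ be a subset of $\{x\in X:\|f(x)-u_i\|<\rho\}$ of finite positive measure. For small $\rho$, the following two properties hold for all $i_1<\dots<i_k$, where $b=i_k$, or $b=0$ if $k=0$.

**(G1)** For all $\xi_r\in A_{i_r}$, the vectors $f(\xi_1),\dots,f(\xi_k)$ give a frame. For $x\in A_j$ with $j>b$, and every $\vartheta$,

$$|(f(x)-v)^T\vartheta|\le\gamma\max\{|v^T\vartheta|,|f(\xi_1)^T\vartheta|,\dots,|f(\xi_k)^T\vartheta|\}.$$

**(G2)** If $j<b$ and $j\notin\{i_1,\dots,i_k\}$, there is a vector $d$, depending only on the indices, such that $f(x)^Td\ge1/2$ on $A_j$, while $|f(x)^Td|\le\gamma$ on $A_{i_1},\dots,A_{i_{k-1}}$ and on every $A_i$ with $i\ge b$.

To check these properties, first replace $f$ on each $A_i$ by $u_i$. Then (G1) holds with $\gamma/2$. For (G2), let $d$ represent the coordinate along $u_j$ in the frame with indices $j,i_1,\dots,i_{k-1}$. We have $u_j^Td=1$, $v^Td=0$, and $u_{i_r}^Td=0$ for $r<k$. All indices of this frame are below $b$, so $|u_i^Td|=|(u_i-v)^Td|\le\gamma/2$ for $i\ge b$. There are finitely many choices of indices, so continuity gives both properties for small $\rho$. Let $D$ bound the norms of the finitely many vectors $d$.

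*Step 2: the experiment.* Draw independent uniform variables $U_t\in(0,1)$. Give observation $t$ the index $\lceil MU_t\rceil$, and draw $x_t$ uniformly from the set $A_i$ with that index. This defines an input density.

Call the $k$ observations with the smallest $U_t$ *leading*, and the other $n$ *trailing*. Let $U_{(k)}$ be the $k$-th smallest of the $U_t$, with $U_{(0)}=0$. Put $B=1-U_{(k)}$ and $b=\lceil MU_{(k)}\rceil$, and compute $c$ and $H$ from the trailing noises. The noises are independent of the $U_t$, so this realizes (A.2).

Generate a test point $(x,y)$ in the same way, with index $j$ and noise $e$. Let $G$ be the event that all $N+1$ indices are distinct. Then $\Pr(G^c)\le(N+1)^2/M$.

*Step 3: the width.* We claim that, if the training indices are distinct,

$$h_\ell^*\le H+7\gamma. \tag{A.3}$$

Put $\vartheta=\theta^*-\theta$ and $a=v^T\vartheta$. The residuals are $e_t-f(x_t)^T\vartheta$. Since $h^*\le\max_t|e_t|\le1$, we have $|f(x_t)^T\vartheta|\le2$ for all $t$. Applying (G1) at a trailing input gives $|a|\le2+\gamma\max\{|a|,2\}$, hence $|a|\le3$. Applying it again,

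$$|f(x_t)^T\vartheta-a|\le3\gamma\qquad\text{for trailing }t. \tag{A.4}$$

Let $H_0$ be the maximum of $|e_t-c|$ over trailing $t$. By (G1), some $\vartheta'$ satisfies $v^T\vartheta'=c$ and $f(x_t)^T\vartheta'=e_t$ for all leading $t$. These values are at most $1$ in modulus, so (G1) bounds the trailing absolute residuals of $\theta+\vartheta'$ by $H_0+\gamma$. Its leading residuals vanish. Therefore $h^*\le H_0+\gamma$, and (A.4) yields

$$H_0+|a-c|=\max_{t\text{ trailing}}|e_t-a|\le H_0+4\gamma.$$

The equality holds because $c$ is the midrange when $v\ne0$, and $a=c=0$ when $v=0$.

Thus $|a-c|\le4\gamma$, and each trailing absolute residual of $\theta^*$ is at most $|e_t-c|+7\gamma$. The $(q+\ell)$-th largest of all the absolute residuals is at most the $(q+\ell-k)$-th largest trailing one. By Proposition 1, this proves (A.3).

*Step 4: test points with $j>b$.* Let $\mathcal D$ collect $\theta$, the seed and all training variables, so that $\eta(J)=\Pr\{y\in J(x)\mid\mathcal D\}$. Given $\mathcal D$, the event $j>b$ has probability $1-b/M\le B$. By (N1), (A.3) and the subadditivity of $u\mapsto u^\alpha$,

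$$\Pr\{G,\ j>b,\ y\in J(x)\mid\mathcal D\}\le Z+(7C\gamma)^\alpha. \tag{A.5}$$

*Step 5: test points with $j<b$.* Now condition on the seed and on all indices and inputs, including those of the test point. Suppose that $G$ holds and $j<b$. The vector $d$ of (G2) satisfies $f(x)^Td\ge1/2$ and $|f(x_t)^Td|\le\gamma$ for every $t$.

For $s\in[0,L]$, consider the translation

$$\theta\mapsto\theta+sd,\qquad e_t\mapsto e_t-sf(x_t)^Td\quad(t=1,\dots,N),\qquad e\mapsto e.$$

It leaves the training data, and hence $J$, unchanged, and it adds $sf(x)^Td$ to $y$. By (N2) and the usual bound for Gaussian shifts, it changes the law of $(\theta,e_1,\dots,e_N,e)$ by at most

$$\Delta=LD/\sigma+N(L\gamma)^\alpha$$

in total variation. Under our conditioning, therefore,

$$\Pr\{y\in J(x)\}\le\Pr\{y+sf(x)^Td\in J(x)\}+\Delta.$$

Since $|J(x)|\le2Ch^*\le2C$, the values of $s$ for which the event on the right occurs form a set of measure at most $4C$. Averaging over $s\in[0,L]$ and removing the conditioning gives

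$$\Pr\{G,\ j<b,\ y\in J(x)\}\le4C/L+\Delta. \tag{A.6}$$

*Step 6: choice of the parameters.* On $G$ we have $j\ne b$. Hence (A.5) and (A.6) give

$$\mathbf E[(\eta(J)-Z)_+]\le\frac{(N+1)^2}M+\frac{4C}L+(7C\gamma)^\alpha+N(L\gamma)^\alpha+\frac{LD}\sigma.$$

Choose $M$ and $L$ large, and then $\gamma$ small. Step 1 now fixes $D$. Finally choose $\sigma$ large. None of these choices depends on $J$. □

For each $\theta$, the system in Lemma 1 satisfies Condition 1. By Markov's inequality,

$$\Pr\{\eta(J)\le z\}\ge\Pr\{Z\le z-\sqrt\delta\}-\sqrt\delta.$$

A supremum over $\theta$ is at least the average over $\theta$. Letting $\delta\to0$, we obtain

$$\Phi_{N,\ell}(C,z)\ge\Pr\{Z<z\},\qquad R_{N,\ell}(C)\ge1-\mathbf E[Z]. \tag{A.7}$$

### A.2 Proof of Theorem 1

Take a nonzero $v\in\mathcal F$ and $\alpha=C=1$. Then $k=q-1$, and $H$ is the half-width of the $\ell$-th layer fitted to $n$ uniform outputs on $[-1,1]$ with the single regressor $1$. That layer lies inside $[-1,1]$, so its reliability equals $H$. By Proposition 1, $H\sim F_{n,\ell+1}$.

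By (A.1), $Z=BH\sim F_{N,q+\ell}$. The lower bounds now follow from (A.7), and $\hat I_\ell$ attains them.

To prove (4), apply Lemma 1 with $\delta/2$ to both $J$ and $\hat I_\ell$. Since $\mathbf E[\eta_\ell]=\mathbf E[Z]$,

$$\mathbf E[(Z-\eta_\ell)_+]=\mathbf E[(\eta_\ell-Z)_+]\le\delta/2.$$

Consequently $\mathbf E[(\eta(J)-\eta_\ell)_+]\le\delta$ on average over $\theta$, and hence for some $\theta$. □

### A.3 Proof of Theorem 2

**(a)** Take $v\ne0$ and $\ell=1$. Then $H$ is the half-range of the $n$ noises, so $H^\alpha\le B':=\max_t|e_t|^\alpha\sim F_{n,1}$. Thus $Z\le C^\alpha BB'$, and $BB'\sim F_{N,q}$ by (A.1). Apply (A.7) and let $\alpha\to0$.

**(b)** Take $v=0$. Then $k=q$, and $H^\alpha$ is the $\ell$-th largest of $n$ uniform variables on $[0,1]$. Thus $Z\le C^\alpha BH^\alpha$, with $BH^\alpha\sim F_{N,q+\ell}$. Apply (A.7) and let $\alpha\to0$. The layer $\hat I_\ell$ gives the reverse inequality.

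**(c)** Let $r_1=y_1-f(x_1)^T\theta^*$, and take $\vartheta$ from Condition 3 with $x_0=x_1$. The parameter $\theta^*+r_1\vartheta$ satisfies the anchoring constraint, and its absolute residuals are at most $(1+\kappa)h^*$. This proves the width bound.

Next, condition on $(x_1,y_1)$. The feasible parameters are $\theta_0+S\zeta$, $\zeta\in\mathbb R^{q-1}$, for a fixed $\theta_0$ and a fixed matrix $S$ of rank $q-1$. The anchored problem is then problem (2) for the regressors $S^Tf$ and the $N-1$ observations $(x_t,y_t-f(x_t)^T\theta_0)$, $t\ge2$. These satisfy Conditions 1 and 2, so for $q\ge2$ Proposition 1 gives the distribution $F_{N-1,q}$.

For $q=1$ the center is fixed, and the half-width is the largest of $N-1$ i.i.d. absolute residuals with a continuous distribution. This gives $F_{N-1,1}$. Combining these facts with (a) proves (5).

**(d)** Take $v\ne0$, $\ell=1$, $a=\ln(2/C)$ and $\alpha=a/n$, where $n=N-q+1$. For $s,s'\in(0,1]$,

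$$\Pr\{\max_te_t\le s,\ -\min_te_t\le s'\}=\Big(\frac{s^\alpha+(s')^\alpha}2\Big)^n\longrightarrow(ss')^{a/2}.$$

Hence $H$ converges in distribution to

$$H_\infty=\tfrac12\big(\exp(-2E_1/a)+\exp(-2E_2/a)\big),$$

where $E_1,E_2$ are independent standard exponential variables. The nonnegative variables $n(1-\min\{1,CH\}^\alpha)$ therefore converge in distribution to $(-a\ln(CH_\infty))_+$. Moreover,

$$-a\ln(CH_\infty)=a^2+2\min\{E_1,E_2\}-a\ln\big(1+\exp(-2|E_1-E_2|/a)\big).$$

Both $2\min\{E_1,E_2\}$ and $|E_1-E_2|$ are standard exponential. Since $\ln(1+u)\le u$, the right-hand side has mean at least $a^2+1-a^2/(a+2)\ge1+a^2/2$. Finally,

$$1-\mathbf E[Z]=\frac{q-1}{N+1}+\Big(1-\frac{q-1}{N+1}\Big)\mathbf E\big[1-\min\{1,CH\}^\alpha\big].$$

Fatou's lemma and (A.7) conclude the proof. □

### A.4 Proof of Theorem 3

**Preliminary results.** We need a lower bound for learning a threshold, with the sharp leading constant.

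**Lemma 2** *For every $n\ge1$ and $\delta\in(0,1)$, there are an integer $K$ and a random pair $(W,\tau)$, with $\emptyset\ne W\subseteq\{1,\dots,K\}$ and $\tau\in\{\frac12,\frac32,\dots,K+\frac12\}$, such that the following holds. Given $(W,\tau)$, draw $w_0,\dots,w_n$ independently and uniformly from $W$, and label them by $s_i=\operatorname{sign}(\tau-w_i)$. Every randomized rule that guesses $s_0$ from $w_0$ and $(w_i,s_i)_{i=1}^n$ errs with probability at least $(1-\delta)/(n+2)$.*

**Proof.** Put $\epsilon=\delta/2$. Choose $M$ so that $n+1$ uniform draws from $M$ elements are distinct with probability at least $1-\epsilon$. By Ramsey's theorem, there is a $K$ such that every coloring of the $(n+1)$-subsets of $\{1,\dots,K\}$ with $(\lfloor1/\epsilon\rfloor+1)^{n+1}$ colors has a monochromatic set of size $M$.

There are finitely many pairs $(W,\tau)$ and finitely many deterministic rules. By von Neumann's minimax theorem, it suffices to find a suitable random pair for each given randomized rule. We may assume that the rule first shuffles its training sample, since this does not change its error.

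For an $(n+1)$-subset, let $p_i$ be the probability that the rule answers $+1$ at the $i$-th smallest element, when trained on the others with labels $+1$ to its left and $-1$ to its right. Color the subset by $(\lfloor p_i/\epsilon\rfloor)_{i=1}^{n+1}$, and let $W$ be monochromatic of size $M$. There are then numbers $\bar p_i$ such that $\bar p_i\le p_i\le\bar p_i+\epsilon$ on all $(n+1)$-subsets of $W$.

Place $\tau$ in one of the $M+1$ gaps of $W$, chosen uniformly, and condition on the draws being distinct. Their order together with $\tau$ is then a uniform ordering of $n+2$ objects. Hence the number $r$ of draws below $\tau$ is uniform on $\{0,\dots,n+1\}$, and it is independent of the rank $i$ of $w_0$ among the draws.

If $r=i$, the rule errs with probability at least $1-\bar p_i-\epsilon$. If $r=i-1$, it errs with probability at least $\bar p_i$. The unconditional error is therefore at least $(1-\epsilon)^2/(n+2)\ge(1-\delta)/(n+2)$. □

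**Main derivations.** Let $\mathcal F_\mu$ be the support of the distribution of $f(x)$ under $\mu$. It is compact, and it spans $\mathbb R^q$ by Condition 2. Below, $\xi$ denotes a uniform variable on $[-1,1]$, drawn independently for each observation.

**(a)** The minimax layer gives the upper bound. For the lower bound, we construct $q-1$ input regions that each cost about $1/N$, and one that costs about $2/N$.

*Construction.* Choose a basis of $\mathbb R^q$ in $\mathcal F_\mu$, and let $\psi_1(x),\dots,\psi_q(x)$ be the coordinates of $f(x)$ in this basis. Put $\Gamma=\sup_x\sum_j|\psi_j(x)|\in[1,\infty)$. Fix $\delta\in(0,1)$ and an integer $n\ge\delta^{-3}$. Take $K$ from Lemma 2, and set

$$\gamma=\frac1{8\Gamma(K+1)},\qquad a=1-\frac\gamma2.$$

Fix also $\lambda>0$ and $\rho\in(0,\gamma/2)$. The $q$ sets

$$\Big\{x:\ |\psi_j(x)-1|+\sum_{i\ne j}|\psi_i(x)|\le\rho\Big\}$$

are disjoint and have positive $\mu$-measure. For large $N$, they contain sets $A_j$ with $\mu(A_j)=(1-\delta)n/N$ for $j<q$, and $\mu(A_q)=\lambda/N$.

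Draw independent copies $(W_j,\tau_j)$, $j<q$, of the pair in Lemma 2. Given these, define $\mathbb P$ by $x\sim\mu$ and the following conditional laws:

* On $A_j$, $j<q$, let $y=s+4\gamma w+\gamma\xi$, where $w$ is uniform on $W_j$ and $s=\operatorname{sign}(\tau_j-w)$.
* On $A_q$, let $y$ be uniform on $[-a,a]$.
* Elsewhere, let $y=\xi/4$.

Every such $\mathbb P$ satisfies Condition 1. It suffices to bound the misprediction averaged over the pairs $(W_j,\tau_j)$.

*The width.* For $|c|\le\gamma/2$, consider the model function

$$g_c=\sum_{j<q}4\gamma\tau_j\psi_j+c\psi_q.$$

Its coefficients are at most $1/(2\Gamma)$ in modulus. Hence $|g_c|\le1/2$ everywhere, and on $A_j$ it is within $\rho$ of its $j$-th coefficient.

On $A_j$, $j<q$, we have $2\gamma\le4\gamma|\tau_j-w|\le1/2$, so

$$|y-4\gamma\tau_j|=\big|s(1-4\gamma|\tau_j-w|)+\gamma\xi\big|\le1-\gamma.$$

Outside the sets $A_j$, $|y-g_c(x)|\le3/4\le1-\gamma$. Taking $c=0$ shows that $h^*\le a+\rho<1$.

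Let $H$ be the half-range of the outputs observed in $A_q$, with $H=0$ if there are fewer than two. If $H\ge1-\gamma$, their midrange has modulus at most $a-H\le\gamma/2$. Using it as $c$ gives

$$h^*\le H+\rho\qquad\text{whenever }H\ge1-\gamma. \tag{A.8}$$

*Misprediction in $A_j$, $j<q$.* By Chebyshev's inequality, with probability at least $1-\delta$ no more than $n$ training inputs fall in $A_j$. Condition on such training inputs, on a test input in $A_j$, on the seed, on all variables $\xi$, and on the outputs outside $A_j$. None of these carries information on $(W_j,\tau_j)$ or on the draws $w$ in $A_j$.

For the test point, guess $s=+1$ exactly when $1+4\gamma w+\gamma\xi\in J(x)$. Lemma 2 applies to this rule. Since $J(x)$ is an interval of length less than $2$, it cannot contain both values $\pm1+4\gamma w+\gamma\xi$. Every wrong guess is therefore a misprediction, and

$$N\Pr\{x\in A_j,\ y\notin J(x)\}\ge(1-\delta)^3\frac n{n+2}. \tag{A.9}$$

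*Misprediction in $A_q$.* At an input in $A_q$, the conditional probability of a correct prediction is at most $h^*/a$. By (A.8),

$$N\Pr\{x\in A_q,\ y\notin J(x)\}\ge\mathbf E\big[\lambda(1-H/a)\mathbb I_{\{H\ge1-\gamma\}}\big]-2\lambda\rho. \tag{A.10}$$

The right-hand side does not depend on $J$. As $N\to\infty$, the outputs observed in $A_q$ converge in total variation to a homogeneous Poisson process on $[-a,a]$ with $\lambda$ expected points. Next let $\rho\to0$, and then $\lambda\to\infty$.

When points are present, $\lambda(1-H/a)$ is the sum of the two end gaps multiplied by the intensity $\lambda/(2a)$. It converges in distribution to the sum of two standard exponential variables, while the indicator tends to one in probability. By Fatou's lemma, the lower limit in (A.10) is at least $2$.

Adding (A.9) over $j<q$ and letting $\delta\to0$ gives $\liminf_NNR_N^\mu(1)\ge q+1$.

**(b)** For the lower bound, let $y\sim\varphi_\alpha$ be independent of $x$. Then $h^*\le\max_t|y_t|$, and (N1) gives $\mathbf E[\eta(J)]\le C^\alpha N/(N+1)$. Letting $\alpha\to0$ yields $R_N^\mu(C)\ge1/(N+1)$.

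For the upper bound, let $N\ge3$ and $m=\lceil\sqrt N\rceil$. Let $\omega(x)\in\mathbb R^m$ be a solution of

$$f(x)=\sum_{i=1}^m\omega_i(x)f(x_i)$$

with least $\ell_1$ norm. Break ties by Euclidean norm, and put $\omega(x)=0$ if there is no solution. Define

$$g(x)=\sum_{i=1}^m\omega_i(x)y_i,\qquad \hat h=\max_{t>m}|y_t-g(x_t)|.$$

Let $J(x)$ be the closed interval with center $g(x)$ and half-width $\min\{\hat h,Ch^*\}$. It satisfies (3) and does not depend on $\mu$.

The set $Q=\operatorname{conv}(\mathcal F_\mu\cup-\mathcal F_\mu)$ is the unit ball of a norm. Put $\epsilon=1-1/(C-1)>0$. Cover $\mathcal F_\mu$ by finitely many open balls of radius $\epsilon/2$ in this norm, centered in $\mathcal F_\mu$. Each has positive probability. The event $G$ that every ball contains one of $f(x_1),\dots,f(x_m)$ thus fails with probability exponentially small in $m$, which is $o(1/N)$.

Let $Q_m$ be the convex hull of $\pm f(x_1),\dots,\pm f(x_m)$. On $G$ we have $Q\subseteq Q_m+\epsilon Q$. Comparing support functions gives $(1-\epsilon)Q\subseteq Q_m$. Hence, almost surely on $G$, $\|\omega(x_t)\|_1\le C-1$ and $\omega(x_t)$ solves its defining equation for every $t$. With $r_t=y_t-f(x_t)^T\theta^*$,

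$$|y_t-g(x_t)|=\Big|r_t-\sum_{i=1}^m\omega_i(x_t)r_i\Big|\le Ch^*.$$

So $J$ has half-width $\hat h$ on $G$.

Given the first $m$ observations, the other $N-m$ observations and the test point are exchangeable. Thus $\Pr\{|y-g(x)|>\hat h\}\le1/(N-m+1)$, and

$$\mathbf E[1-\eta(J)]\le\frac1{N-m+1}+\Pr(G^c)=\frac{1+o(1)}N,$$

uniformly over the distributions with marginal $\mu$.

**(c)** Let $k=\lfloor q/2\rfloor$, which we may assume positive. The span of the regressors contains functions $\psi_1,\dots,\psi_k\ge0$ with $\sum_j\psi_j=1$ and $\psi_j(a_j)=1$ at suitable points $a_j\in[-1,1]$. For monomials, take the Hermite–Fejér polynomials of degree at most $2k-1$ [16],

$$\psi_j(x)=(1-a_jx)\Big(\frac{T_k(x)}{k(x-a_j)}\Big)^2,$$

where the $a_j$ are the zeros of the Chebyshev polynomial $T_k$. For trigonometric regressors, take the Fejér kernels of order $k-1$ [17],

$$\psi_j(x)=\Big(\frac{\sin(k\pi(x-a_j)/2)}{k\sin(\pi(x-a_j)/2)}\Big)^2,\qquad a_j=-1+\frac{2j}k.$$

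Choose $\epsilon\in(0,1/2)$ with $C(1+\epsilon)<2-2\epsilon$. Since $\mu$ has full support, for large $N$ there are disjoint sets $A_j\subseteq\{\psi_j\ge1-\epsilon\}$ with $\mu(A_j)=1/N$. Draw independent uniform signs $s_1,\dots,s_k$. Let $y=(2-2\epsilon)s_j+\epsilon\xi$ on $A_j$, and $y=\epsilon\xi$ elsewhere.

The model function $g=\sum_js_j\psi_j$ satisfies $|g|\le1$ everywhere and $1-2\epsilon\le s_jg\le1$ on $A_j$. Hence $h^*\le1+\epsilon$. The interval $J(x)$ is therefore too short to contain both values $\pm(2-2\epsilon)+\epsilon\xi$.

If no training input falls in $A_j$, the data are independent of $s_j$, and a test point in $A_j$ is mispredicted with probability at least $1/2$. Consequently,

$$R_N^\mu(C)\ge\frac k{2N}\Big(1-\frac1N\Big)^N.$$

The last factor tends to $\exp(-1)>1/3$, which proves the claim. □
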